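# A Tied Urn for Top-k Preservation in Chunked Text Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who wants the most common themes in a large text column may split the rows at random, keep a few leading themes per chunk, and add the retained counts. Xie et al. (2026) bound the probability that this procedure misses the true top $k$. Their proof obtains its one probabilistic estimate from Hoeffding's inequality for sampling without replacement. We prove their theorem, with the same constants, from first principles. We replace the sizes of two competing categories by their geometric mean, which produces a tied and smaller population. Every sample that ties or reverses the two categories becomes more likely by an exponential factor, so such samples must have been rare. The comparison rests on one quadratic identity. It needs no concentration inequality, moment generating function, or passage to independent sampling.

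## 1. Introduction

Splitting a table into chunks makes a large analysis feasible, but each chunk sees only a sample. Suppose that 2,000 complaints include 900 about billing, 400 about delivery, and 700 about other matters. A random chunk may contain at least as many delivery complaints as billing complaints. We call this an *inversion*. If each chunk reports only its leading themes, inversions can cost billing part of its count and change the final answer.

Xie et al. (2026) analyze this risk for the Categorization step of TADA-Agent. Their top-$k$ preservation theorem involves two tasks. The first is deterministic: show that the answer is correct when no relevant inversion occurs. This takes a few sentences. The second is probabilistic: show that an inversion is exponentially unlikely, although the rows of a chunk are dependent. This is the difficult part, and they delegate it to Hoeffding (1963).

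We handle the second task with an imaginary table containing 600 billing complaints, 600 delivery complaints, and the same 700 others. It has 100 fewer rows. Yet it offers at least as many ways to draw each inverted sequence of themes, because

$$900\cdot400=600^2,\qquad 899\cdot399\le599^2,\qquad\ldots,$$

and each leftover delivery complaint is chosen from a larger supply. The real table therefore has no more inverted samples of size $n$ than the imaginary table has samples of size $n$ altogether. An inversion has probability at most $\binom{1900}{n}/\binom{2000}{n}\le0.95^n$. The general proof is this calculation, with a stopping rule for the case where the geometric mean is not an integer.

This note makes two contributions.

**1. A direct comparison of two urns.** We bound the inversion probability by comparing two explicit products (Section 3).

**2. A self-contained proof of top-$k$ preservation.** We recover the full theorem of Xie et al. and pass through a sharper bound on the way (Section 4). Sections 3 and 4 use no outside result.

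## 2. Related Work

### 2.1 Top-k Aggregation and Local Retention

The closest work is Theorem 1 of Xie et al. (2026, Appendix C). The model, the statement, and the reduction to pairwise inversions by a union bound are theirs. We keep that reduction and replace the estimate on which it depends. Fagin et al. (2003) and Theobald et al. (2004) study the broader problem of combining ranked lists into a top-$k$ answer.

### 2.2 Concentration for Sampling Without Replacement

Hoeffding (1963) bounds exponential moments of independent sums and transfers the bounds to finite populations by a convex comparison. Luh and Pippenger (2011) prove that comparison with a coupling of urns. Serfling (1974) works with martingales instead. Chvátal (1979) gives an elementary tail bound for a single hypergeometric count, whereas an inversion involves two dependent counts.

The shortest earlier route we know to the inversion bound uses Maclaurin's inequality. This says that the expected product of $n$ nonnegative weights sampled without replacement is at most the $n$-th power of their mean. Ai et al. (2026) give a recent proof and a generalization. Section 5.1 compares these routes with ours.

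### 2.3 Changes of Measure and Tied Populations

Bounding a rare event through a law that makes it typical is a classical idea, going back to Cramér (1938). For independent samples, the geometric mean and the exponent $(\sqrt p-\sqrt q)^2$ are familiar from the bounds of Bhattacharyya (1943) and Chernoff (1952). Aeeneh et al. (2023) use this exponent for majority voting. Election audits also use likelihood ratios against a tied population, including for samples drawn without replacement (Ottoboni et al., 2018).

Our step is to make the geometric-mean substitution in the finite urn itself, letting the urn shrink and its contents be fractional. We know of no earlier use of this argument. We do not claim the exponent as new.

## 3. Two Urns and Their Comparison

Write $(x)_m=x(x-1)\cdots(x-m+1)$, with $(x)_0=1$.

**Lemma 1 (Inversion).** *An urn holds $N$ balls: $\alpha$ red, $\beta\le\alpha$ blue, and $\gamma$ white. Put $D=(\sqrt\alpha-\sqrt\beta)^2$. In $n$ draws without replacement, where $1\le n\le N$, blue appears at least as often as red with probability at most $(1-D/N)^n$.*

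**Proof.** Let $g=\sqrt{\alpha\beta}$, so that $\beta\le g$ and $2g+\gamma=N-D$. Call a sequence of $n$ colors *inverted* if its red, blue, and white counts $u,v,w$ satisfy $u\le v\le\beta$ and $w\le\gamma$. These sequences are exactly the possible outcomes in our event. We may assume that one exists, and then $n\le N-D$.

The *tied urn* starts with red, blue, and white masses $g,g,\gamma$. Each of its $n$ draws picks a color with probability proportional to its current mass and lowers that mass by one. The process aborts if a mass becomes negative. This never happens along an inverted sequence, since $u,v\le g$ and $w\le\gamma$. The probabilities of such a sequence in the original and tied urns are therefore

$$
P=\frac{(\alpha)_u(\beta)_v(\gamma)_w}{(N)_n},
\qquad
Q=\frac{(g)_u(g)_v(\gamma)_w}{(N-D)_n}.
$$

For $0\le s<\beta$ we have

$$
(\alpha-s)(\beta-s)=(g-s)^2-sD\le(g-s)^2
\qquad\text{and}\qquad
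\beta-s\le g-s,
\tag{1}
$$

with both left sides positive. Multiplying the first inequality over $0\le s<u$ and the second over $u\le s<v$ gives $(\alpha)_u(\beta)_v\le(g)_u(g)_v$. Hence

$$
\frac PQ\le\frac{(N-D)_n}{(N)_n}
=\prod_{s=0}^{n-1}\Bigl(1-\frac D{N-s}\Bigr)
\le\Bigl(1-\frac DN\Bigr)^n.
\tag{2}
$$

Multiply by $Q$ and sum over the inverted sequences, whose $Q$-probabilities total at most one. ∎

## 4. Top-k Preservation

A set of $N$ items carries fixed labels from $\{1,\ldots,C\}$. Category $i$ contains $Np_i$ items, where $p_1\ge\cdots\ge p_C$ and $p_{C+1}=0$. Fix $1\le k\le r\le C$, and put

$$T_k=\{1,\ldots,k\},\qquad \Delta_{i,r}=p_i-p_{r+1}.$$

The items are shuffled uniformly and cut into $B$ nonempty chunks of prescribed sizes, the smallest of which is $n_{\min}$. The balanced chunks of Xie et al. are a special case. Let $A_b(i)$ count the items of category $i$ in chunk $b$. Each chunk reports its $r$ most frequent categories with their exact counts, under any tie rule. The reducer adds the reported counts by category and returns the set $\widehat T_k$ of the $k$ categories with the largest totals.

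**Theorem 1 (Top-$k$ preservation; Xie et al., 2026).** *If $p_k>p_{k+1}$, then*

$$
\Pr\bigl(\widehat T_k=T_k\bigr)\ \ge\
1-B(C-r)\sum_{i=1}^k\exp\!\Bigl(-\frac{n_{\min}\Delta_{i,r}^2}{2}\Bigr).
\tag{3}
$$

**Proof.** Suppose that $A_b(i)>A_b(j)$ for all $b$, all $i\le k$, and all $j>r$. Each $i\le k$ then beats at least $C-r$ categories in every chunk, so every chunk reports it. Its total is $Np_i\ge Np_k$, while a category outside $T_k$ has total at most $Np_{k+1}<Np_k$. Thus $\widehat T_k=T_k$.

Failure therefore requires $A_b(i)\le A_b(j)$ for one of these triples $(b,i,j)$. Each chunk is a sample without replacement of size at least $n_{\min}$. Color category $i$ red, category $j$ blue, and all other items white, so that $D/N=(\sqrt{p_i}-\sqrt{p_j})^2$. Lemma 1, the inequality $1-x\le e^{-x}$, and a union bound give

$$
\Pr\bigl(\widehat T_k\ne T_k\bigr)\le
B\sum_{i=1}^{k}\sum_{j=r+1}^{C}
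\exp\!\Bigl(-n_{\min}\bigl(\sqrt{p_i}-\sqrt{p_j}\bigr)^2\Bigr).
\tag{4}
$$

Since $(\sqrt{p_i}+\sqrt{p_j})^2\le2(p_i+p_j)\le2$,

$$
\Delta_{i,r}^2\le(p_i-p_j)^2\le2\bigl(\sqrt{p_i}-\sqrt{p_j}\bigr)^2.
$$

Substituting this into (4) proves (3). If $r=C$, there are no triples and recovery is certain. ∎

The planning rule of Xie et al. follows unchanged. For $r<C$ and $0<\delta<1$, the failure probability is at most $\delta$ whenever

$$n_{\min}\ge\frac{2}{\Delta_{k,r}^2}\ln\frac{Bk(C-r)}{\delta}.$$

## 5. Evaluation

We ask what the new proof removes (RQ1) and whether its simplicity weakens the conclusion (RQ2).

### 5.1 RQ1: Prerequisites

Table 1 lists what each route must establish to bound one inversion. The reduction to inversions is the same in every case.

*Table 1. Ingredients of the inversion bound.*

| Route | Treatment of dependence | Passage to a tail bound |
|---|---|---|
| Xie et al., through Hoeffding | Convex comparison with independent sampling | Hoeffding's lemma, exponential Markov inequality, choice of parameter |
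| Serfling | A martingale adapted to the remaining population | Conditional Hoeffding lemma, exponential Markov inequality, choice of parameter |
| Product weights | Maclaurin's inequality | Markov's inequality, choice of weights |
| Tied urn | Exact probability of each sequence | Factorwise comparison (1) |

The product route is the nearest competitor. For $\beta>0$, give blue, red, and white balls the weights $\sqrt{\alpha/\beta}$, $\sqrt{\beta/\alpha}$, and $1$. An inverted sample has product at least one, and the mean weight is $1-D/N$. The inequalities of Markov and Maclaurin then yield Lemma 1. The work in that derivation lies in Maclaurin's inequality, a comparison between sampling with and without replacement that needs its own induction or convexity argument.

The tied urn removes this comparison. Both urns are sampled without replacement, so their probabilities have the same form and can be compared one factor at a time. The inequality of arithmetic and geometric means is needed only for two numbers.

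### 5.2 RQ2: Strength of the Bound

Bound (4) is never weaker than (3), and it can be informative where (3) is not. Consider the separated population of Xie et al., with $N=32{,}000$, $C=20$, $k=r=5$, and 32 chunks of 1,000 rows. The right side of (3) is negative there, while (4) certifies recovery with probability above $0.997$. Appendix A gives the arithmetic.

The intermediate quantity $(N-D)_n/(N)_n$ in (2) also retains the finite-population effect. For integer $D$, it is the probability that the sample misses $D$ marked balls. It equals the inversion probability when $\beta=0$.

## 6. Discussion, Limitations, and Conclusion

The simplification concerns the complete argument. A reader who takes Hoeffding's inequality for granted can already check the original proof quickly. Lemma 1 replaces that inequality and everything needed to prove it.

The lemma is short because it answers only the question that retention poses: whether one count ties or overtakes another. It does not give a tail bound for arbitrary bounded sums. We also inherit the original model of fixed labels and exact counts, so errors in discovering, assigning, or merging categories with a language model lie outside the guarantee.

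Within that model, top-$k$ preservation has an elementary explanation. The samples that reverse two categories all fit inside a smaller urn in which those categories are tied.

## Appendix A. Numerical Details

The separated population (Xie et al., 2026, Appendix H.1) has category weights $2,\ 1.75,\ 1.5,\ 1.25,\ 1,\ 0.4$, followed by $0.3(0.85)^m$ for $0\le m\le13$. These sum to approximately $9.69446$. After scaling to 32,000 rows and rounding, category 5 has 3,300 or 3,301 rows, and category 6 has 1,320 or 1,321.

It follows that $\Delta_{5,5}<0.062$. The term $i=5$ alone then subtracts more than $480\,e^{-1.922}>70$ in (3).

Every pair in (4), by contrast, has $D\ge(\sqrt{3300}-\sqrt{1321})^2>445$, so $n_{\min}D/N>13.9$. There are $32\cdot5\cdot15=2{,}400$ triples, and the failure probability is less than $2400\,e^{-13.9}<0.003$.
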